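# Program-Oblivious Uncertainty Quantification for Neurosymbolic Programs via Short Lists of Possible Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction has been applied to neurosymbolic programs in two ways. One calibrates each program separately. The other calibrates the neural calls once and propagates a set containing all their true answers, losing precision as the number of calls grows. We show that a single calibration can avoid this loss. Our procedure returns $m$ complete labelings of the input, called *worlds*, without knowing which program of a given language will be run. The user runs a program on each world and reports the interval spanned by the results.

Assume finitely many worlds per input, and $n$ fully labeled calibration runs exchangeable with the test run. Then each real-valued program of description length $\ell$ has miscoverage at most
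$$\Big(\sqrt{2/(m+1)}+\sqrt{(\ell+1)/(n+1)}\Big)^2,$$
regardless of the number of calls or the dependence among their errors. Given competing intervals specified in advance, ours lies inside one with miscoverage $\eta$ and description length $\ell'$, except with probability $O(m(\eta+(\ell'+1)/n))$.

For languages of $e^{\rho n}$ programs, we determine the limiting minimax miscoverage exactly. For Boolean programs that read only labels, such calibration is possible precisely when the VC dimension is finite. Building the list takes polynomial time for local and order-invariant list programs over a fixed alphabet, but not in general if one-way functions exist.

## 1 Introduction

A neurosymbolic program computes on the outputs of learned models. It might count the people found by a detector, or add the digits read by a classifier. Ramalingam, Park, and Bastani (2024) asked how to give such a program a coverage guarantee, and offered two answers.

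Their *direct* semantics applies conformal prediction (Vovk, Gammerman, and Shafer 2005) to the program's output. Its width reflects the program's actual error, but it must be recalibrated for each program. Their *compositional* semantics builds a prediction set for each neural call and propagates these sets by abstract interpretation (Cousot and Cousot 1977). The sets can be reused, but the error budget is divided among the calls, so large programs receive uninformative answers. Their *full* semantics intersects the two, and again needs the program in advance.

We ask whether this trade-off is inherent. We seek one description of the uncertainty in an input with three properties:

- **Correctness:** It yields a distribution-free coverage guarantee for each program.
- **Obliviousness:** It is built before the program is chosen, and using it requires no calibration data.
- **Precision:** Each answer is comparable to one calibrated for that program, however many calls are made.

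Improving the union bound is not enough. Section 2 gives an example in which *every* set that contains the true answers to all calls is uninformative. We therefore stop trying to cover these answers. Instead, we output a short list of labelings. All of them may be wrong, yet each program's true output is likely to lie between its outputs on the list.

Sampling from the true conditional law of the labels would achieve this, but that law cannot be learned without assumptions. We use defensive forecasting (Levin 1976; Vovk, Takemura, and Shafer 2005) to find a substitute under which the true output of each short program is rarely extreme. Our contributions are:

- An oblivious semantics in which $O(1/\epsilon)$ worlds and $O((\ell+1)/\epsilon)$ calibration runs give coverage $1-\epsilon$ to each real-valued program of description length $\ell$, together with precision guarantees (Section 4.3).
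- A matching lower bound, which identifies the limiting minimax miscoverage for every $m\ge2$, constants included (Section 4.4).
- Extensions to loops, structured values, and programs synthesized from the calibration data (Section 5.1).
- A procedure for infinite languages, and a characterization by VC dimension for Boolean programs that read only labels (Section 5.2).

All results assume finitely many labelings per input, and exchangeable runs in which all calls are labeled. They do not address modules calibrated on disjoint datasets. Coverage holds for each program separately. Building the list can be expensive (Section 5.3), and we report no experiments.

## 2 Motivating Example

**Example programs.** An input consists of $k=10^6$ images with binary labels. The predicted labels $\hat y_i$ are independent fair bits. Each is wrong with probability $a=10^{-4}$, independently of the other errors and of everything the predictor sees. A user may look up any one label or count the ones. The target miscoverage is $\epsilon=0.1$.

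**Direct semantics.** Each look-up can be answered with $\{\hat y_i\}$. The error of the predicted count has standard deviation $10$, so the count receives a short interval.

**Compositional semantics.** Each call has budget $\epsilon/k=10^{-7}$, far below $a$. Almost every per-call set must therefore be $\{0,1\}$.

Joint calibration does not rescue the look-ups. Let $R\subseteq\{0,1\}^k$ be any prediction set containing the true label vector with probability $0.9$. Suppose its elements agree in $J$ positions. Given $R$, it covers with probability at most $(1-a)^J$. Hence $\mathbb P[J\ge1/a]\le0.1/(1-e^{-1})<0.16$. With probability at least $0.84$, more than 99% of the look-ups are undetermined.

**Our semantics.** Take $n=10^5$ calibration runs and a list of $m=39$ label vectors. Assign length $\log(2k+2)$ to each program and to one competing interval per program. Theorem 4.2 and Corollary 4.3 then give the following:

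- Each program has miscoverage below $0.06$.
- Each look-up returns a singleton with probability at least $0.98$.
- The count interval lies within $50$ of the predicted count with probability at least $0.98$.

The last claim uses Bernstein's inequality, by which the true count is farther away with probability below $10^{-4}$. Independence serves only to compute these numbers. The procedure does not use it.

## 3 Background

Logarithms are natural unless indicated, and all maps are measurable.

**Ranks.** Let $Q$ be a distribution on a finite set, and let $p$ be a real function on that set. For an element $y$, define
$$\phi_p(Q,y)=Q\big(p<p(y)\big)^m+Q\big(p>p(y)\big)^m .$$
This is the probability that $p(y)$ falls outside the interval spanned by the values of $p$ on $m$ independent draws from $Q$.

Suppose that $y\sim Q$, and choose $U$ uniformly between $Q(p<p(y))$ and $Q(p\le p(y))$. Then $U$ is uniform on $[0,1]$, and
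$$Q\big(p<p(y)\big)\le U,\qquad Q\big(p>p(y)\big)\le1-U. \tag{1}$$
Thus $\phi_p(Q,y)\le h_m(U)$, where $h_m(u)=u^m+(1-u)^m$ has integral $2/(m+1)$.

**Worst-case ranks.** For $m\ge2$ and $\rho>0$, define
$$\Psi_m(\rho)=\sup\Big\{\int fh_m:\ f\text{ a density on }[0,1],\ \int f\log f\le\rho\Big\}.$$
This function is concave in $\rho$, hence continuous. Let $\Lambda(\lambda)=\int e^{\lambda h_m}$. Gibbs' inequality says that
$$\lambda\int fh_m\le\int f\log f+\log\Lambda(\lambda),$$
with equality for $f_\lambda=e^{\lambda h_m}/\Lambda(\lambda)$.

As $\lambda$ grows, $f_\lambda$ concentrates on $\{0,1\}$, so $\int f_\lambda\log f_\lambda$ moves continuously from $0$ to $\infty$. Choose $\lambda(\rho)>0$ at which it equals $\rho$. Then $f_{\lambda(\rho)}$ attains the supremum, and
$$\Psi_m(\rho)=\min_{\lambda>0}\frac{\rho+\log\Lambda(\lambda)}{\lambda}, \tag{2}$$
with the minimum at $\lambda(\rho)$.

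Let $q=2/(m+1)$. For $0<\lambda<1$ we have $\log\Lambda(\lambda)\le(e^\lambda-1)q\le q\lambda/(1-\lambda)$. Taking $\lambda=\sqrt\rho/(\sqrt q+\sqrt\rho)$ gives
$$\Psi_m(\rho)\le(\sqrt q+\sqrt\rho)^2. \tag{3}$$

**Defensive forecasting.** Against any fair bet, a forecaster can choose a forecast on which the bettor gains almost nothing, whatever the outcome. This idea is due to Levin (1976). We use a standard randomized form, obtained by exponential weights (Freund and Schapire 1997); see Appendix A.1 for a proof.

**Lemma 3.1.** *Let $\mathcal U$ have $N$ elements. Suppose $B(Q,u)\in[0,K]$ satisfies $\mathbb E_{u\sim Q}B(Q,u)\le1$ for every distribution $Q$ on $\mathcal U$. Given $\gamma>0$, let $Q^{(1)}$ be uniform, and set*
$$Q^{(\tau+1)}(u)\propto Q^{(\tau)}(u)\exp\big(4\gamma K^{-2}B(Q^{(\tau)},u)\big).$$
*For any positive integer $R\ge K^2\log N/(2\gamma^2)$, and every $u\in\mathcal U$,*
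$$\frac1R\sum_{\tau=1}^RB(Q^{(\tau)},u)\le1+\gamma.$$

## 4 Framework for Real-Valued Programs

### 4.1 Problem Formulation

Each input $x$ has a known, finite, nonempty set $\mathcal Y(x)$ of *worlds*. A world answers every neural call that a program in the language can make on $x$. For a list of digit images, it is a list of digits. For object detection, it is a complete annotation at finite precision.

A *program* is a real function $p(x,y)$, giving the output when calls are answered according to $y$. A *run* is an input together with its true world. The calibration runs $(x_1,y_1),\dots,(x_n,y_n)$ and the test run $(x,y)$ are exchangeable. We assume nothing about dependence within a run.

An *$m$-world semantics* is a randomized map from the calibration runs and $x$ to worlds $y^1,\dots,y^m\in\mathcal Y(x)$. It answers a program $p$ with
$$I_p=\Big[\min_i p(x,y^i),\ \max_i p(x,y^i)\Big].$$
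Composition consists of passing $m$ concrete values from one subprogram to the next. No abstract transformers are needed.

To control precision, we also use *statistics*, which are functions $G(x,y)\in[0,1]$. Before seeing the data, fix a finite language $\mathcal P$ of programs and a finite family $\mathcal G$ of statistics. Give each $j\in\mathcal P\cup\mathcal G$ a *description length* $\ell_j$, with $\sum_je^{-\ell_j}\le1$, and write
$$\rho_j=\frac{\ell_j+1}{n+1}.$$

### 4.2 Calibration Algorithm

A *test* is a function $T(x,Q,y)$, bounded away from $0$ and $\infty$, such that $\mathbb E_{y\sim Q}T(x,Q,y)\le1$ for all $x$ and all distributions $Q$ on $\mathcal Y(x)$. We attach one test $T_j$ to each $j$.

Given positive weights $w=(w_j)$, the routine $\mathsf{Forecast}(w,x)$ applies Lemma 3.1 with
$$\mathcal U=\mathcal Y(x),\qquad B(Q,u)=\frac{\sum_jw_jT_j(x,Q,u)}{\sum_jw_j},\qquad\gamma=\frac1{n+1}.$$
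It returns one of $Q^{(1)},\dots,Q^{(R)}$ uniformly at random. The algorithm has two phases.

1. **Calibration.** Set $w_{1,j}=e^{-\ell_j}$. For $t=1,\dots,n$, draw $Q_t=\mathsf{Forecast}(w_t,x_t)$ and set $w_{t+1,j}=w_{t,j}\,T_j(x_t,Q_t,y_t)$.
2. **Prediction.** Choose $t$ uniformly from $\{1,\dots,n+1\}$, and draw $Q=\mathsf{Forecast}(w_t,x)$. Output $m$ independent draws from $Q$.

Programs that have been poorly covered gain weight, and later forecasts give them priority. The following lemma is proved in Appendix A.1.

**Lemma 4.1.** *For every $j$, we have $\mathbb E\log T_j(x,Q,y)\le\rho_j$.*

### 4.3 Coverage and Precision

For a program $p$, write $\phi_p(x,Q,y)$ for the miss probability of Section 3 applied to $p(x,\cdot)$. With $\lambda=\lambda(\rho_p)$, we use the tests
$$T_p=\frac{\exp(\lambda\,\phi_p(x,Q,y))}{\Lambda(\lambda)},\qquad T_G=\exp\Big(\tfrac12\mathbb E_{u\sim Q}G(x,u)-G(x,y)\Big). \tag{4}$$
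We obtain our main result; see Appendix A.2 for a proof.

**Theorem 4.2.** *In the setting of Section 4.1, with $m\ge2$, the algorithm satisfies both of the following.*

*(a) For every $p\in\mathcal P$,*
$$\mathbb P[p(x,y)\notin I_p]\le\Psi_m(\rho_p)\le\Big(\sqrt{2/(m+1)}+\sqrt{\rho_p}\Big)^2.$$

*(b) For every $G\in\mathcal G$ and $i\le m$,*
$$\mathbb E\,G(x,y^i)\le2\big(\mathbb E\,G(x,y)+\rho_G\big).$$

In particular, $m\ge8/\epsilon$ and $n\ge4(\ell_p+1)/\epsilon$ suffice for coverage $1-\epsilon$. Neither requirement involves the number of calls or of worlds.

The second bound in (a) extends to any countable language with $\sum_j e^{-\ell_j}\le1$, such as all total programs under a prefix-free encoding. We keep the finitely many programs with $\ell_p\le n$, since the bound exceeds $1$ for the others.

Part (b) gives precision, as proved in Appendix A.2.

**Corollary 4.3.** *Let $C(x)$ be a nonempty interval, given by a rule fixed before calibration. Each claim below holds when the indicated statistic $G$ belongs to $\mathcal G$.*

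*(a) For $G=\mathbf 1\{p(x,y)\notin C(x)\}$,*
$$\mathbb P[I_p\not\subseteq C(x)]\le2m\big(\mathbb P[p(x,y)\notin C(x)]+\rho_G\big).$$

*(b) Suppose $\operatorname{dist}(p(x,u),C(x))\le\Delta$ for all inputs and worlds. For $G=\operatorname{dist}(p(x,y),C(x))/\Delta$,*
$$\mathbb E|I_p|\le\mathbb E|C(x)|+2m\big(\mathbb E\operatorname{dist}(p(x,y),C(x))+\Delta\rho_G\big).$$

*(c) Suppose worlds are vectors of $k$ labels, and let $G$ be the fraction of positions where a world differs from the model's prediction. The per-call sets $S_c=\{y^1_c,\dots,y^m_c\}$ satisfy*
$$\mathbb E\Big[\frac1k\sum_{c=1}^k|S_c|\Big]\le1+2m\big(\mathbb E\,G(x,y)+\rho_G\big).$$

The competitor $C$ may be a direct or full conformal semantics fitted on separate data. It may also be an interval of any fixed integer radius around the predicted output, with the radius included in its description length.

Part (a) is informative for competitors with miscoverage well below $1/m$. Part (b) applies to competitors at any level, and charges them for the distance by which they miss. Part (c) allows the original pipeline to be kept: a sound interval analysis of the sets $S_c$ contains $I_p$, and so inherits its coverage.

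**Refining an existing semantics.** Suppose a nonempty set $R(x)\subseteq\mathcal Y(x)$, given by a fixed rule, contains the true world with probability at least $1-\epsilon_0$. We may use $R(x)$ as the set of worlds, replacing any true world outside it by a default element. This adds at most $\epsilon_0$ to the miscoverage bound. Our interval is then always contained in the one obtained by propagating $R(x)$.

### 4.4 Optimality

Let $\mathcal R(n,m,M)$ be the minimax miscoverage in the following game. An adversary chooses the inputs, the world sets, and a language of $M$ programs. We choose any $m$-world semantics, with unlimited computation. The adversary then chooses a program and a distribution from which the runs are drawn independently.

**Theorem 4.4.** *For every $m\ge2$ and $\rho>0$,*
$$\lim_{n\to\infty}\mathcal R\big(n,m,\lfloor e^{\rho n}\rfloor\big)=\Psi_m(\rho).$$
*The same limit holds if the true world must be a function of the input.*

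See Appendix A.3 for a proof. The lower bound applies to every method that propagates a set of at most $m$ labelings, even if it makes no attempt at precision.

To interpret it, suppose $\Psi_m(\rho)\le\epsilon\le1/5$. The uniform density shows that $m\ge2/\epsilon-1$. Next consider $f=1-5\epsilon+5\epsilon m\mathbf 1_{[0,1/m]}$. It satisfies
$$\int fh_m\ge5\epsilon/4,\qquad\int f\log f\le6\epsilon\log(1+5\epsilon m).$$
Hence $\rho<6\epsilon\log(1+5\epsilon m)$. In this limit, lists of size $O(1/\epsilon)$ therefore require $n=\Omega(\epsilon^{-1}\log M)$ calibration runs.

## 5 General Framework

### 5.1 Loops and Structured Values

Section 4 treats a program as an arbitrary function of the world. It therefore covers loops, recursion, and nested neural calls, with no error budget assigned to iterations. A program that may diverge must first be made total, for example by imposing a time limit.

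For structured outputs, let $\alpha$ map outputs into an abstract domain with order $\sqsubseteq$ and join $\sqcup$. We return $\bigsqcup_i\alpha(p(x,y^i))$, which *covers* if it lies above $\alpha(p(x,y))$.

The domain has *breadth* at most $d$ if every finite nonempty join equals the join of at most $d$ of its terms. Intervals have breadth $2$, boxes in $\mathbb R^r$ have breadth $2r$, and subsets of a $d$-element set have breadth $d$. The domain consisting of single values and $\top$ has breadth at most $2$ for any output type, including lists and trees.

**Theorem 5.1.** *In the setting of Section 4.1, suppose each program's outputs are abstracted in a domain of breadth at most $d$. Let $q=d/(m+1)$.*

*(a) There is an $m$-world semantics under which each $p$ has miscoverage at most $(\sqrt q+\sqrt{\rho_p})^2$.*

*(b) For i.i.d. runs, there is an $m$-world semantics with the following property. With probability at least $1-\delta$ over the calibration phase, every $p$ has conditional miscoverage at most*
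$$2q+\frac{4(\ell_p+1+\log(2/\delta))}{n+1}.$$

*Both semantics also satisfy Theorem 4.2(b).*

See Appendix A.4 for a proof. Part (b) permits the program to be synthesized from the calibration data.

### 5.2 Languages with Real Constants

A query such as "count the people within $\theta$ pixels of the border" has infinitely many instances. Let $\Pi(r)$ be the largest number of distinct output vectors that programs in $\mathcal P$ can produce on $r$ runs.

For example, take a query template with $d$ real constants. Suppose they are used only in comparisons with at most $k$ quantities per run, and these quantities do not depend on the constants. Then $\Pi(r)\le(2rk+1)^d$.

Keeping one program for each observed behavior is not sufficient. Two programs can agree on all true worlds and disagree on the worlds that we generate. We resolve this by forecasting the worlds of many inputs jointly, and permitting only joint labelings that nearly preserve the observed agreements. This procedure uses the calibration data when it builds the list, but is still not told which program will be run.

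**Theorem 5.2.** *Assume exchangeable runs and finite world sets.*

*(a) Let $\mathcal P$ be a language of real-valued programs with $\Pi(n+1)<\infty$, where $n\ge3$. There is an $m$-world semantics such that, for every $p\in\mathcal P$,*
$$\mathbb P[p(x,y)\notin I_p]\le c\Big(\frac1m+\frac{m\log(n\,\Pi(n+1))}{n}\Big),$$
*where $c$ is an absolute constant.*

*(b) Let $\mathcal P$ consist of Boolean functions of the world alone. Its VC dimension is finite if and only if, for every $\epsilon>0$, some $n$ and $m$ suffice for miscoverage at most $\epsilon$ for all world sets, distributions, and programs in $\mathcal P$.*

See Appendix A.5 for a proof. We do not know whether the rate in (a) is optimal.

### 5.3 Running Time

Using the list costs $m$ executions. To bound the cost of building it, we count arithmetic operations and evaluations of programs and statistics.

**Proposition 5.3.** *For interval outputs, the semantics of Theorem 5.1 can be computed in time polynomial in $n$, $m$, $|\mathcal P\cup\mathcal G|$, and the largest number $N$ of worlds per input.*

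*Suppose, in addition, that the worlds are all lists of $k$ labels over a fixed alphabet. Suppose each program and statistic depends on the world only through its label counts, or only through one window of fixed width. Then $N$ can be replaced by $k$.*

See Appendix A.6 for a proof. The second case includes Section 2 and eight of the ten MNIST programs of Ramalingam et al. (2024).

A general procedure running in time polynomial in $\log N$ is impossible if one-way functions exist. Under that assumption, unforgeable signatures exist (Rompel 1990). Let the input be a random message, the true world its signature, and the program the verifier. A list that covers the true output would contain a forged signature.

## 6 Related Work

**Conformal prediction for programs and pipelines.** Ramalingam et al. (2024) introduced the problem, and Calafiore (2026) studies modular risk allocation by union bounds. Kotte (2026) calibrates the largest score across pipeline stages, while Gazin et al. (2024) construct joint sets for batches. These methods cover all labels at once, so the obstruction in Section 2 applies to them. Horchidan et al. (2026) calibrate a given query pipeline, and Lee et al. (2024) treat a given function of a batch. We are not aware of an earlier distribution-free interval guarantee for a whole language from one list whose size is independent of the number of calls.

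**Defensive forecasting and generation.** Lemma 4.1 is an instance of defensive forecasting. Related methods give outcome indistinguishability (Dwork et al. 2021), high-dimensional unbiased prediction (Noarov et al. 2025), and generative models with additive error $O(n^{-1/2})$ against kernel tests (Farina and Perdomo 2026).

Joshi et al. (2025) match a demonstrator on every reward in a finite class, with sample complexity independent of the number of answers. They also obtain minimax rates for lists under optimal demonstrations. Theorem 4.2(b) is a guarantee of their type. Our additions are coverage for arbitrary real-valued programs with no assumption on the true world, its exact minimax value, and the extension to infinite languages.

**Short lists and sampled worlds.** For a known population of rankings, Cheng et al. (2020) construct a random committee of size $m$ to which any outsider is preferred by an $O(1/m)$ fraction of the population. Cai and Zheng (2026) obtain the fraction $1/(m+1)$ using independent draws. One call to $\mathsf{Forecast}$ is analogous, with programs as voters. Calibration turns this average guarantee into a guarantee for each program. Monte Carlo databases (Jampani et al. 2008) also evaluate queries on sampled worlds, but rely on the sampling model being correct.

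## 7 Conclusion

Given fully labeled, exchangeable runs, calibrating without knowing the program need not incur a penalty for each neural call. Its statistical cost is governed by the complexity of the language, and $\Psi_m$ gives the exact limiting worst-case cost for finite languages. Two questions remain: which further languages admit efficient calibration, and what is the optimal rate for VC classes?

## References

- Y. Cai and W. Zheng. 2026. Asymptotic universal alignment: A new alignment framework via test-time scaling. arXiv:2601.08777.
- G. C. Calafiore. 2026. Conformal prediction and scenario optimization bridge: Discarded constraints and modular risk allocation. arXiv:2603.19396.
- Y. Cheng, Z. Jiang, K. Munagala, and K. Wang. 2020. Group fairness in committee selection. *ACM Trans. Economics and Computation*.
- P. Cousot and R. Cousot. 1977. Abstract interpretation. *POPL*.
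- C. Dwork, M. Kim, O. Reingold, G. Rothblum, and G. Yona. 2021. Outcome indistinguishability. *STOC*.
- G. Farina and J. C. Perdomo. 2026. Defensive generation. arXiv:2602.21390.
- Y. Freund and R. Schapire. 1997. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*.
- U. Gazin, R. Heller, E. Roquain, and A. Solari. 2024. Powerful batch conformal prediction for classification. arXiv:2411.02239.
- T. S. Han and S. Verdú. 1993. Approximation theory of output statistics. *IEEE Trans. Information Theory*.
- S. Horchidan et al. 2026. ConRAD: Conformal risk-aware neural databases. arXiv:2605.03806.
- R. Jampani et al. 2008. MCDB: A Monte Carlo approach to managing uncertain data. *SIGMOD*.
- N. Joshi, G. Li, S. Bhandari, S. P. Kasiviswanathan, C. Ma, and N. Srebro. 2025. Learning to answer from correct demonstrations. arXiv:2510.15464.
- V. Kotte. 2026. PASC: Pipeline-aware conformal prediction with joint coverage guarantees for multi-stage NLP and LLM pipelines. arXiv:2605.18812.
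- Y. Lee, E. Tchetgen Tchetgen, and E. Dobriban. 2024. Batch predictive inference. arXiv:2409.13990.
- L. A. Levin. 1976. Uniform tests of randomness. *Soviet Math. Doklady*.
- G. Noarov, R. Ramalingam, A. Roth, and S. Xie. 2025. High-dimensional prediction for sequential decision making. *ICML*.
- R. Ramalingam, S. Park, and O. Bastani. 2024. Uncertainty quantification for neurosymbolic programs via compositional conformal prediction. arXiv:2405.15912.
- J. Rompel. 1990. One-way functions are necessary and sufficient for secure signatures. *STOC*.
- N. Sauer. 1972. On the density of families of sets. *J. Combinatorial Theory A*.
- V. Vapnik and A. Chervonenkis. 1971. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*
- V. Vovk, A. Gammerman, and G. Shafer. 2005. *Algorithmic Learning in a Random World*. Springer.
- V. Vovk, A. Takemura, and G. Shafer. 2005. Defensive forecasting. *AISTATS*.

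## A Theoretical Guarantees

### A.1 Proofs of Lemmas 3.1 and 4.1

**Lemma 3.1.** Let $\eta=4\gamma/K^2$. By Hoeffding's lemma, each normalizing constant is at most
$$\exp(\eta+\eta^2K^2/8)=\exp\big(\eta(1+\gamma/2)\big).$$
Therefore,
$$1\ge Q^{(R+1)}(u)\ge\frac1N\exp\Big(\eta\sum_{\tau\le R}B(Q^{(\tau)},u)-R\eta(1+\gamma/2)\Big).$$
The claim follows because $\log N/(\eta R)\le\gamma/2$. ∎

**Lemma 4.1.** For the analysis, append the test run as run $n+1$ and perform one more calibration step. Let $W_t=\sum_jw_{t,j}$.

Condition on all runs and on $Q_1,\dots,Q_{t-1}$. Lemma 3.1 holds for every world, including $y_t$, so the conditional mean of $W_{t+1}$ is at most $(1+\gamma)W_t$. Since $W_1\le1$, we get $\mathbb EW_{n+2}\le e$. By Jensen's inequality,
$$\sum_{t=1}^{n+1}\mathbb E\log T_j(x_t,Q_t,y_t)-\ell_j=\mathbb E\log w_{n+2,j}\le1.$$

The weights $w_t$ depend only on the first $t-1$ runs and on internal randomness. By exchangeability, $(x_t,Q_t,y_t)$ has the law of $(x,Q,y)$ given that the prediction phase chooses $t$. Dividing by $n+1$ proves the claim. ∎

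### A.2 Proofs of Theorem 4.2 and Corollary 4.3

**Coverage.** By (1), $\mathbb E_{y\sim Q}e^{\lambda\phi_p}\le\Lambda(\lambda)$, so $T_p$ is a test. Lemma 4.1 gives
$$\lambda\,\mathbb E\phi_p(x,Q,y)\le\rho_p+\log\Lambda(\lambda).$$
Given $(x,Q,y)$, the output worlds are independent draws from $Q$. Thus $\mathbb E\phi_p$ is the miscoverage, and (2) and (3) prove (a).

**Statistics.** For $g\in[0,1]$ we have $e^{-g}\le1-g/2$. Hence $\mathbb E_Qe^{-G}\le\exp(-\frac12\mathbb E_QG)$, so $T_G$ is a test. Lemma 4.1 gives $\frac12\mathbb EG(x,y^i)-\mathbb EG(x,y)\le\rho_G$, which is (b).

**The corollary.** We apply Theorem 4.2(b) to three pointwise facts. First, $I_p\not\subseteq C(x)$ implies that $p(x,y^i)\notin C(x)$ for some $i$. Second,
$$|I_p|\le|C(x)|+\sum_i\operatorname{dist}(p(x,y^i),C(x)).$$
Third, if $\hat y$ is the model's prediction, then $|S_c|\le1+\sum_i\mathbf 1\{y^i_c\ne\hat y_c\}$. ∎

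### A.3 Proof of Theorem 4.4

The upper bound follows from Theorem 4.2 with $\ell_p=\log M$ and the continuity of $\Psi_m$. The lower bound uses a truncated second moment argument, as in channel resolvability (Han and Verdú 1993).

**Construction.** Fix $0<\rho'<\kappa<\rho$ and an integer $N>m$. Let $f=f_{\lambda(\rho')}$, which is positive and bounded by some $F$. Let $M=\lfloor e^{\rho n}\rfloor$.

An input is a matrix $x\in[0,1]^{M\times N}$, and its worlds are $1,\dots,N$. Program $p\in\{1,\dots,M\}$ returns $x_{p,y}$. Under the reference law $D_0$, the matrix and the world are independent and uniform. Let $D_p$ have density $f(x_{p,y})$ with respect to $D_0$. We bound the miscoverage of $p$ under $D_p$, averaged over $p$.

**Change of measure.** Adding worlds only improves coverage, so we may assume that the semantics outputs a set $A$ of exactly $m$ worlds. Define
$$L_p=\prod_{t=1}^nf\big((x_t)_{p,y_t}\big),$$
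$$g_p(A)=\frac1N\sum_{b\notin A}f(x_{p,b})\,\mathbf 1\Big\{x_{p,b}\notin\big[\min_{c\in A}x_{p,c},\ \max_{c\in A}x_{p,c}\big]\Big\}.$$
The average miscoverage equals $\mathbb E_0[M^{-1}\sum_pL_p\,g_p(A)]$, where $\mathbb E_0$ draws all runs from $D_0$.

Let $\tilde L_p=L_p\mathbf 1\{L_p\le e^{\kappa n}\}$ and $S_A=M^{-1}\sum_p\tilde L_p\,g_p(A)$. However the semantics chooses $A$, its average miscoverage is at least $\mathbb E_0\min_AS_A$.

**Concentration.** Fix $A$. Under $D_0$, the values $(x_t)_{p,y_t}$ and the entries of the test matrix are independent uniform variables. Hence the summands of $S_A$ are i.i.d., and $\tilde L_p$ is independent of $g_p(A)$. Their common mean is
$$\mu_n=D_p^{\,n}\big[L_p\le e^{\kappa n}\big]\cdot\Big(1-\frac mN\Big)\int fh_m .$$
Under $D_p$, the law of large numbers gives $n^{-1}\log L_p\to\int f\log f=\rho'$ in probability. Thus $\mu_n\to(1-m/N)\Psi_m(\rho')$.

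Each summand has second moment at most $F^2e^{\kappa n}$, because $g_p\le F$ and $\mathbb E_0L_p=1$. Consequently,
$$\mathbb E_0\min_AS_A\ge\mu_n-\Big(\sum_A\operatorname{Var}_0S_A\Big)^{1/2}\ge\mu_n-\Big(\binom Nm\frac{F^2e^{\kappa n}}M\Big)^{1/2}.$$
The last term vanishes since $\kappa<\rho$. Letting $n\to\infty$, then $N\to\infty$ and $\rho'\uparrow\rho$, proves the lower bound.

**Deterministic labels.** Append to each input an independent uniform tag from a set of size $n^3$. Assign each tag a hidden random seed, and use that seed to draw the world from $D_p(\cdot\mid x)$. For fixed seeds, the world is a function of the tagged input.

Averaged over the seeds, the $n+1$ runs have the same law as before unless two tags coincide. This has probability $O(1/n)$. Hence some program and some choice of seeds give the same limiting bound. ∎

### A.4 Proof of Theorem 5.1

Let $\phi_p(x,Q,y)$ now denote the probability that $m$ draws from $Q$ fail to cover in the abstract domain. Among any $m+1$ abstract values, at most $d$ suffice to generate their join. Each remaining value lies below the join of the other $m$. By symmetry, $\mathbb E_{y\sim Q}\phi_p\le q$.

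Since $e^{\lambda\phi}\le1+(e^\lambda-1)\phi$ on $[0,1]$, the function
$$T_p=\exp\big(\lambda\phi_p-(e^\lambda-1)q\big)$$
is a test. We retain the tests $T_G$, so Theorem 4.2(b) continues to hold.

**Part (a).** For $0<\lambda<1$, Lemma 4.1 gives $\mathbb E\phi_p\le q/(1-\lambda)+\rho_p/\lambda$. Choose $\lambda$ as in (3).

**Part (b).** Take $\lambda=\log2$, and append run $n+1$ as in Appendix A.1. Let $\phi_{t,p}=\phi_p(x_t,Q_t,y_t)$, and let $\mu_{t,p}$ be its conditional mean given the earlier runs and forecasts. Since the runs are i.i.d., the miscoverage conditional on calibration is $(n+1)^{-1}\sum_t\mu_{t,p}$.

Apply Markov's inequality to $W_{n+2}$. With probability at least $1-\delta/2$, every $p$ satisfies
$$(\log2)\sum_t\phi_{t,p}\le(n+1)q+\ell_p+1+\log(2/\delta).$$
Also, $2^{-\phi}\le1-\phi/2$ on $[0,1]$. Therefore $\sum_pe^{-\ell_p}\prod_te^{\mu_{t,p}/2}2^{-\phi_{t,p}}$ has mean at most $1$. With probability at least $1-\delta/2$, every $p$ then satisfies
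$$\tfrac12\sum_t\mu_{t,p}\le(\log2)\sum_t\phi_{t,p}+\ell_p+\log(2/\delta).$$
Combining the two inequalities proves the claim. ∎

### A.5 Proof of Theorem 5.2

Write $\Pi=\Pi(n+1)$, $v=\lfloor(n+1)/4\rfloor$, and $s=\lceil\log_2(v\Pi^2)\rceil$. The first $2v$ calibration runs form the *anchor*. The next $2v-1$, together with the test run, form the *pool*. Number the pool's members $1,\dots,2v$ uniformly at random.

**Representatives.** Group programs by their outputs on the anchor, and choose one representative from each group. There are at most $\Pi$ representatives. Write $\bar p$ for the representative of $p$.

Call a labeling $u\in\prod_i\mathcal Y(x_i)$ of the pool *plausible* if every program $p$ satisfies
$$\big|\{i:p(x_i,u_i)\ne\bar p(x_i,u_i)\}\big|\le s.$$
The set of plausible labelings depends only on the anchor and the pool's inputs.

The true labeling is plausible with probability at least $1-1/v$, by double sampling (Vapnik and Chervonenkis 1971). Indeed, given the unordered $4v$ runs, the anchor is a uniformly random half. Pairs of programs have at most $\Pi^2$ distinct disagreement sets on these runs. A set with more than $s$ elements avoids the anchor with probability at most $2^{-s}$.

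**Tests.** For each representative $r$, define
$$H_r(x,Q,y)=\tfrac12e^{-mQ(r\ge r(x,y))}+\tfrac12e^{-mQ(r\le r(x,y))}.$$
By (1), $\mathbb E_{y\sim Q}H_r\le1/m$. Since $e^H\le1+2H$ on $[0,1]$, the function $T_r=\exp(H_r-2/m)$ is a test.

**Procedure.** If no labeling is plausible, output any list. Otherwise, give the representatives equal weights summing to $1$, and reveal the pool's calibration labels in their original order.

Before each revelation, apply Lemma 3.1 to the set of plausible labelings, with $\gamma=1/v$ and
$$B(Q,u)=\frac1{|J|}\sum_{i\in J}\frac{\sum_rw_rT_r(x_i,Q|_i,u_i)}{\sum_rw_r}.$$
Here $J$ is the set of unrevealed indices, and $Q|_i$ is the $i$th marginal of $Q$. Draw $Q$ uniformly from the resulting forecasts. When index $i$ is revealed, multiply each $w_r$ by $T_r(x_i,Q|_i,y_i)$.

At a uniformly random step $t\in\{1,\dots,v\}$, stop before the revelation. Output $m$ independent draws from the current forecast's marginal at the test index.

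**Analysis.** Condition on the anchor and the numbered, labeled pool, and suppose the true labeling is plausible. By exchangeability, the revealed indices followed by the test index form a uniform sample without replacement. We may therefore analyze $v$ steps along a uniformly random order, and average over the steps.

At each step, the next index is uniform on $J$ and independent of the current forecast. Lemma 3.1 shows that the total weight grows by a factor of at most $1+1/v$ in conditional expectation. The argument of Lemma 4.1 then gives, at the test index $i$,
$$\mathbb EH_{\bar p}(x_i,Q|_i,y_i)\le\frac2m+\frac{\log\Pi+1}{v}.$$

We always have $|J|\ge v$. Since the true labeling is plausible, $p$ and $\bar p$ disagree on the test run with probability at most $s/v$.

Let $\beta=Q|_i(p\ne\bar p)$. Since $Q$ is supported on plausible labelings, $\mathbb E\beta\le s/v$. Hence $\mathbb P[\beta>1/m]\le ms/v$.

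Suppose that $p$ and $\bar p$ agree on the test run, with common value $z$, and that $\beta\le1/m$. Then
$$Q|_i(p\ge z)\ge Q|_i(\bar p\ge z)-1/m,$$
and the same holds for the lower tail. Using $(1-a)^m\le e^{-ma}$, the probability that the list misses $z$ is at most $2eH_{\bar p}$.

Altogether, the miscoverage is at most
$$\frac1v+\frac{(m+1)s}{v}+2e\Big(\frac2m+\frac{\log\Pi+1}{v}\Big),$$
which proves (a).

**Part (b).** If the VC dimension is $d<\infty$, then $\Pi(r)\le(r+1)^d$ (Sauer 1972). Apply (a), choosing first $m$ and then $n$ large enough.

Conversely, suppose the VC dimension is infinite, and fix $n,m\ge1$. Divide a shattered set of $16nm$ worlds into $4n$ groups of size $4m$. Let the input be a uniformly random group index, with that group as its set of worlds.

Choose the true world of each group independently and uniformly. Some program equals $1$ on the chosen worlds and $0$ on the rest of the shattered set. With probability at least $3/4$, the test input is absent from the calibration runs. In that case, any list contains the true world with probability at most $1/4$.

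The average miscoverage is therefore at least $9/16$. Some choice of true worlds, together with its program, has miscoverage at least this large. ∎

### A.6 Proof of Proposition 5.3

The tests in Appendix A.4 are bounded by $e$. Each forecast therefore takes $O(1+n^2\log N)$ iterations of Lemma 3.1. Enumerating the worlds in each iteration proves the first claim.

For the second, note that $\log N=O(k)$. Each test depends on the world only through the value of its program or statistic. It depends on $Q$ only through the law of that value. By induction, every iterate has the form
$$Q^{(\tau)}(y)\propto\exp\Big(g_0(\text{label counts of }y)+\sum_ig_i(y_i,\dots,y_{i+w-1})\Big),$$
where $w$ is the window width and the functions $g_i$ are tables of polynomial size.

Consider a dynamic program whose state records the position, the last $w-1$ labels, and the label counts so far. It has polynomially many states. Forward and backward passes compute the law of each window and of the counts, which determine the next tables. The same passes sample from $Q^{(\tau)}$. ∎
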